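# A short proof of the non-asymptotic prediction bound for the PLS estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castelli, Gannaz and Marteau obtained a non-asymptotic bound on the prediction loss of the Partial Least Squares (PLS) estimator with $K$ components in the Gaussian linear model. We give a short, self-contained proof of their theorem. It uses Pythagoras' theorem, the Cauchy–Schwarz inequality, a trace computation and two applications of an elementary tail bound. No expansion of an inverse matrix is needed. The result is also stronger: the signal condition is milder, and both condition numbers disappear from the bound. The same argument covers their Ridge regularized estimator.

***Keywords***: *Partial least squares; Krylov space; prediction loss; orthogonal projection; Ridge regularization*

## 1. Introduction

Consider a response $Y\in\mathbb R^n$ and a deterministic design $X\in\mathbb R^{n\times p}$ related by

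$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),$$

where $\beta\in\mathbb R^p$ is unknown, $\tau>0$, and $p$ may exceed $n$. The PLS estimator $\hat\beta_K$ minimizes the least squares criterion over a subspace of dimension $K$. This subspace is built from $Y$, so it is correlated with the noise. This is the main obstacle to controlling the loss $\frac1n\|X\hat\beta_K-X\beta\|^2$.

Castelli, Gannaz and Marteau (2024, Theorem 3.1), hereafter CGM, bound this loss with high probability by a bias term and a variance term. Their proof expands the explicit formula for $\hat\beta_K$ around its population version, and must follow the error through the inverse of a random Gram matrix. We show that this expansion can be avoided. The fitted vector is an orthogonal projection of $Y$, so the loss splits exactly into two terms, and each can be bounded in a few lines.

Section 2 defines the estimators and reviews earlier work. Section 3 states and discusses the main bound, and Section 4 treats the Ridge version. Appendices A and B contain the complete proof of the main bound. Appendix C adapts it to the Ridge estimator.

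Throughout, $\Sigma=\frac1nX^TX$, $\hat\sigma=\frac1nX^TY$ and $\sigma=\Sigma\beta$. The column space of a matrix $M$ is $[M]$. For symmetric $M$, we write $\rho(M)$ and $\rho_{\min}(M)$ for the largest and smallest eigenvalues, and $\mathrm{Cond}(M)$ for their ratio. The relation $M\succeq M'$ means that $M-M'$ is positive semi-definite. The Euclidean norm is $\|\cdot\|$. Given $\delta\in(0,1)$, we abbreviate

$$\rho=\rho(\Sigma),\qquad \ell=\ln(3/\delta).$$

## 2. The PLS estimator

### 2.1. Krylov representation

Introduce the Krylov matrices and their Gram matrices

$$\hat G=(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{K-1}\hat\sigma),\quad G=(\sigma,\Sigma\sigma,\dots,\Sigma^{K-1}\sigma),\quad \hat\Theta=\hat G^T\Sigma\hat G,\quad \Theta=G^T\Sigma G.$$

By Helland (1990), the first $K$ PLS weight vectors span $[\hat G]$. Like CGM, we therefore work with

$$\hat\beta_K\in\operatorname*{argmin}_{v\in[\hat G]}\|Y-Xv\|^2,$$

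which equals $\hat G\hat\Theta^{-1}\hat G^T\hat\sigma$ when $\hat\Theta$ is invertible. When $\Theta$ is invertible, set

$$\Lambda=\Theta^{-1}G^T\sigma,\qquad D=\mathrm{diag}(\Theta),\qquad R=D^{-1/2}\Theta D^{-1/2}.$$

The normal equations show that $XG\Lambda$ is the projection of $X\beta$ on $[XG]$. The bias is thus

$$B:=\frac1n\inf_{v\in[G]}\|X(\beta-v)\|^2=\frac1n\|X(\beta-G\Lambda)\|^2.$$

We also use the polynomial $q(x)=\sum_{i=1}^K\Lambda_ix^i$ and the noise levels

$$\omega_i=K\frac{\tau^2}{n}\rho^i\,\mathrm{Tr}(\Sigma^i),\qquad \Omega=\mathrm{diag}(\omega_1,\dots,\omega_K).$$

### 2.2. Earlier work

Cook and Forzani (2019) studied PLS prediction asymptotically, and CGM start from their decomposition of the risk. The case $K=1$ was treated non-asymptotically by Castelli, Gannaz and Marteau (2023). Another approach uses the residual polynomials of the conjugate gradient method; see Blazère, Gamboa and Loubes (2014) and Hucker and Reiß (2024).

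The viewpoint closest to ours is that of Castelli (2026). That paper relates the loss to the projected noise and to the difference between the projectors on $[X\hat G]$ and $[XG]$. It bounds this difference in operator norm, with a factor $\mathrm{Cond}(\Theta)^3$. Our proof does not need to estimate this difference.

## 3. Theoretical results

### 3.1. Non-asymptotic analysis

The first assumption asks that the Krylov components be linearly independent. The second asks that each of them stand above the noise.

**Assumption A.1.** *The matrix $\Theta$ is invertible. Equivalently, $R$ is well defined and $\rho_{\min}(R)>0$.*

**Assumption A.2.** *For $i=1,\dots,K$,*

$$\sigma^T\Sigma^{2i-1}\sigma\ \ge\ t_{\delta,R}\,\omega_i,\qquad\text{where}\quad t_{\delta,R}\ge\frac{16\ln(3/\delta)}{\rho_{\min}(R)}.$$

CGM make the same assumptions with the larger numerator $128\ln(6K/\delta)$, which becomes $80\ln(6K/\delta)$ in their 2026 revision. Their hypotheses therefore imply ours.

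**Theorem 3.1.** *Fix $\delta\in(0,1)$. Under Assumptions A.1 and A.2, with probability larger than $1-\delta$, the matrix $\hat\Theta$ is invertible and*

$$\frac1n\|X\hat\beta_K-X\beta\|^2\le 2B+48\ln(3/\delta)\,\frac{\tau^2}{n}\,\mathcal V,$$

*where*

$$\mathcal V=\max\Bigg(\|\Lambda\|^2\sum_{i=1}^K\mathrm{Tr}(\Sigma^{2i}),\ \sqrt{\|\Lambda\|^2\sum_{i=1}^K\mathrm{Tr}(\Sigma^i)^2}\Bigg).$$

The proof is in Appendix B. Theorem 3.1 of CGM is this inequality with $\mathrm{Cond}(D)\|\Lambda\|^2$ in place of $\|\Lambda\|^2$, and a constant $D_{\delta,R}$ in place of $48\ln(3/\delta)$. Since $\mathrm{Cond}(D)\ge1$, their theorem follows. Their explicit constant is at least of order $\ln(6K/\delta)^2\,\mathrm{Cond}(R)^4$, whereas ours depends only on $\delta$.

### 3.2. Discussion

The proof first gives the sharper inequality

$$\frac1n\|X\hat\beta_K-X\beta\|^2\le2B+8\ell\,\frac{\tau^2}{n}\Big(\mathrm{Tr}\big(q(\Sigma)^2\big)+4K+\frac{\mathrm{Tr}(\Sigma)}{\rho}\Big).\tag{1}$$

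Up to the factor $\tau^2/n$, the first term in the parentheses is the prediction variance of $\hat G\Lambda$, the pseudo-estimator that CGM use as a benchmark in their simulations. The second is the usual cost of regression on a fixed space of dimension $K$. The third, the effective rank of $\Sigma$, accounts for the correlation between the Krylov space and the noise.

In the original proof, $6K$ deviation inequalities control the empirical moments and their errors. These errors are then propagated through $\hat\Theta^{-1}-\Theta^{-1}$, which produces the powers of $\mathrm{Cond}(R)$. Here the empirical coordinates $\hat\Theta^{-1}\hat G^T\hat\sigma$ are never compared with $\Lambda$. The matrix $R$ is used once, to turn Assumption A.2 into $\Theta\succeq16\ell\,\Omega$.

Several ingredients are borrowed. The Pythagorean decomposition is the textbook one for projection estimators (Giraud, 2021). The ideas of bounding $X(\hat G-G)$ relative to $XG$, and of bounding $X(\hat G-G)\Lambda$, appear in Lemmas A.5 and A.6 of CGM. Lemma A.1 below is a standard, crude form of the inequality of Laurent and Massart (2000). Lemma A.3 reflects the classical fact that $q'(0)$ is the sum of the inverse Ritz values; see, for instance, Hucker and Reiß (2024, Lemma 4.5). Everything we use is proved below.

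## 4. The Ridge PLS estimator

To dispense with Assumption A.2, CGM introduce

$$\hat\beta_{K,\alpha}=\hat G(\hat\Theta+\Delta_\alpha)^{-1}\hat G^T\hat\sigma,\qquad \Delta_\alpha=\mathrm{diag}(\alpha_1,\dots,\alpha_K).$$

In our argument, the penalty supplies the lower bound that previously came from $\Theta$. The only cost is the value of the penalty at $\Lambda$.

**Theorem 4.1.** *Fix $\delta\in(0,1)$ and take $\alpha_i=c\,\omega_i$ with $c\ge16\ln(3/\delta)$. Under Assumption A.1, with probability larger than $1-\delta$,*

$$\frac1n\|X\hat\beta_{K,\alpha}-X\beta\|^2\le2B+48\ln(3/\delta)\,\frac{\tau^2}{n}\,\mathcal V+c\,\frac{\tau^2}{n}K\sum_{i=1}^K\Lambda_i^2\rho^i\,\mathrm{Tr}(\Sigma^i).$$

Appendix C proves this statement and checks that it implies Theorem 4.1 of CGM.

## 5. Conclusion

The two prediction bounds of CGM follow from one projection argument. The approximation error is bounded by testing the single vector $\hat G\Lambda$. The noise projected on the random Krylov space is bounded by a quadratic form with a deterministic matrix. The argument also shows that the conditioning of the Krylov basis matters only through the signal assumption, and need not appear as a factor in the variance term.

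## Appendix A. Preliminary technical results

Assumption A.1 is in force in all the appendices. In particular, $\rho$ and the $\omega_i$ are positive. We work in $\mathbb R^n$, with

$$A=\frac{XX^T}{n},\quad f=\frac{X\beta}{\sqrt n},\quad \xi=\frac{\varepsilon}{\sqrt n},\quad H=\frac{XG}{\sqrt n},\quad \hat H=\frac{X\hat G}{\sqrt n},\quad Q=\frac{\xi^TA\xi}{\rho}.$$

The matrices $A$ and $\Sigma$ have the same non-zero eigenvalues. We have $H^TH=\Theta$ and $\hat H^T\hat H=\hat\Theta$. Since $\frac1nX\Sigma^{i-1}X^T=A^i$,

$$E:=\hat H-H=(A\xi,A^2\xi,\dots,A^K\xi).$$

### A.1. A deviation inequality

**Lemma A.1.** *Let $M\succeq0$ be deterministic. With probability larger than $1-\delta/2$,*

$$\xi^TM\xi\le4\ell\,\mathbb E[\xi^TM\xi]=4\ell\,\frac{\tau^2}{n}\mathrm{Tr}(M).$$

*Proof.* We may assume $M\ne0$. Diagonalizing $M$ shows that $U=\xi^TM\xi/\mathbb E[\xi^TM\xi]$ is a convex combination of $\chi^2_1$ variables. By convexity, $\mathbb E\,e^{U/4}\le\mathbb E\,e^{\chi_1^2/4}=\sqrt2$. Markov's inequality gives $\mathbb P(U>4\ell)\le\sqrt2\,\delta/3<\delta/2$. $\square$

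### A.2. Perturbation of the Krylov matrix

**Lemma A.2.** *On an event $\mathcal A_\delta$ of probability larger than $1-\delta/2$, simultaneously for all $u\in\mathbb R^K$,*

$$\|Eu\|^2\le4\ell\,u^T\Omega u\qquad\text{and}\qquad\langle Eu,\xi\rangle^2\le4\ell\,(u^T\Omega u)\,Q.$$

*Proof.* Set $m_i=\xi^TA^i\xi$ and $Z=\sum_{i=1}^K\rho^im_i/\omega_i$. Then $Z$ is a non-negative quadratic form in $\xi$ with mean $1$. By Lemma A.1, the event $\mathcal A_\delta=\{Z\le4\ell\}$ has the required probability.

The spectrum of $A$ lies in $[0,\rho]$, so $\|A^i\xi\|^2\le\rho^im_i$ and $0\le m_i\le\rho^iQ$. By the Cauchy–Schwarz inequality,

$$\|Eu\|^2\le(u^T\Omega u)\sum_{i=1}^K\frac{\|A^i\xi\|^2}{\omega_i}\le(u^T\Omega u)\,Z,$$

$$\langle Eu,\xi\rangle^2\le(u^T\Omega u)\sum_{i=1}^K\frac{m_i^2}{\omega_i}\le(u^T\Omega u)\,ZQ.\qquad\square$$

### A.3. The first Krylov coordinate

**Lemma A.3.** *We have $K\le\rho\Lambda_1$.*

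*Proof.* Let $(e_j)$ be the canonical basis of $\mathbb R^K$. The first column of $G^TG$ is $G^T\sigma=\Theta\Lambda$. For $j\ge2$, its $j$-th column is $G^T\Sigma^{j-1}\sigma=\Theta e_{j-1}$. Hence $\Theta^{-1}G^TG=(\Lambda,e_1,\dots,e_{K-1})$, whose trace is $\Lambda_1$. Since $\rho\,G^TG\succeq\Theta$,

$$K=\mathrm{Tr}(\Theta^{-1}\Theta)\le\rho\,\mathrm{Tr}(\Theta^{-1}G^TG)=\rho\Lambda_1.\qquad\square$$

## Appendix B. Proof of Theorem 3.1

Let $P$ and $\hat P$ be the orthogonal projectors on $[H]$ and $[\hat H]$. By definition, $X\hat\beta_K/\sqrt n=\hat P(f+\xi)$. Pythagoras' theorem gives

$$\frac1n\|X\hat\beta_K-X\beta\|^2=\|f-\hat Pf\|^2+\|\hat P\xi\|^2.\tag{2}$$

### B.1. Bound on the first term

The vector $\hat H\Lambda=H\Lambda+q(A)\xi$ lies in $[\hat H]$, and $\|f-H\Lambda\|^2=B$. Therefore

$$\|f-\hat Pf\|^2\le\|f-\hat H\Lambda\|^2\le2B+2\|q(A)\xi\|^2.\tag{3}$$

### B.2. Bound on the second term

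Assumption A.2 reads $D\succeq t_{\delta,R}\,\Omega$, so $H^TH=\Theta\succeq\rho_{\min}(R)D\succeq16\ell\,\Omega$. On $\mathcal A_\delta$, Lemma A.2 then gives, for all $u$,

$$\|Eu\|\le\tfrac12\|Hu\|\qquad\text{and}\qquad|\langle Eu,\xi\rangle|\le\tfrac12\|Hu\|\sqrt Q.\tag{4}$$

The first inequality implies $\|Hu\|\le2\|\hat Hu\|$. In particular, $\hat\Theta$ is invertible. Now choose $u$ such that $\hat Hu=\hat P\xi$, which is allowed because (4) is uniform in $u$. Then

$$\|\hat P\xi\|^2=\langle Hu,P\xi\rangle+\langle Eu,\xi\rangle\le\|Hu\|\Big(\|P\xi\|+\tfrac12\sqrt Q\Big)\le\|\hat P\xi\|\Big(2\|P\xi\|+\sqrt Q\Big).$$

Consequently, on $\mathcal A_\delta$,

$$\|\hat P\xi\|^2\le8\|P\xi\|^2+2Q.\tag{5}$$

### B.3. End of the proof

By (2), (3) and (5), the loss on $\mathcal A_\delta$ is at most $2B+2\,\xi^TM\xi$, where

$$M=q(A)^2+4P+A/\rho.$$

This matrix is deterministic and positive semi-definite. Since $q(0)=0$, its trace is $\mathrm{Tr}(q(\Sigma)^2)+4K+\mathrm{Tr}(\Sigma)/\rho$. Lemma A.1 and a union bound prove (1) with probability larger than $1-\delta$.

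It remains to compare this trace with $\mathcal V$. The Cauchy–Schwarz inequality gives $q(x)^2\le\|\Lambda\|^2\sum_{i=1}^Kx^{2i}$, so $\mathrm{Tr}(q(\Sigma)^2)\le\mathcal V$. Both $K$ and $\mathrm{Tr}(\Sigma)/\rho$ are at least $1$, so each is at most their product. By Lemma A.3, this product satisfies

$$K\,\mathrm{Tr}(\Sigma)/\rho\le\Lambda_1\mathrm{Tr}(\Sigma)\le\mathcal V.$$

Hence $\mathrm{Tr}(M)\le6\mathcal V$, and Theorem 3.1 follows from (1). $\square$

### B.4. A more precise result

The same proof yields the refined bound stated in Section B.4 of CGM. Put $\gamma=t_{\delta,R}\,\rho_{\min}(R)/(16\ell)\ge1$. Then $\Theta\succeq16\gamma\ell\,\Omega$, so $Q$ can be replaced by $Q/\gamma$ in (4) and (5). The last term of (1) becomes $\mathrm{Tr}(\Sigma)/(\gamma\rho)$.

Let $\bar\Lambda_i=\sigma^T\Sigma^{i-1}\sigma/\sigma^T\Sigma^{2i-1}\sigma$, and note that $\bar\Lambda_i\ge\rho^{-i}$. Together with the triangle inequality for the Frobenius norm, this gives

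$$\mathrm{Tr}\big(q(\Sigma)^2\big)\le\Big(\sum_{i=1}^K|\Lambda_i|\sqrt{\mathrm{Tr}(\Sigma^{2i})}\Big)^2,\qquad K\le\sum_{i=1}^K\bar\Lambda_i\rho^i,$$

$$\frac{\mathrm{Tr}(\Sigma)}{\gamma\rho}\le\frac{16\ell K}{\rho_{\min}(R)}\cdot\frac{1}{Kt_{\delta,R}}\sum_{i=1}^K\bar\Lambda_i\mathrm{Tr}(\Sigma^i).$$

Since $K=\mathrm{Tr}(R)$, each right-hand side is a term of their refined bound, up to a factor depending only on $\delta$ and $R$.

## Appendix C. Ridge regularization

### C.1. Proof of Theorem 4.1

We use the classical representation of Ridge regression as least squares on augmented data. Set

$$\hat H_\alpha=\begin{pmatrix}\hat H\\ \Delta_\alpha^{1/2}\end{pmatrix},\qquad f_0=\begin{pmatrix}f\\0\end{pmatrix},\qquad\xi_0=\begin{pmatrix}\xi\\0\end{pmatrix},$$

and let $\hat P_\alpha$ be the orthogonal projector on $[\hat H_\alpha]\subset\mathbb R^{n+K}$. We have $\hat H_\alpha^T\hat H_\alpha=\hat\Theta+\Delta_\alpha$ and $\hat H_\alpha^T(f_0+\xi_0)=\hat G^T\hat\sigma$. Thus the first $n$ coordinates of $\hat P_\alpha(f_0+\xi_0)$ form the vector $X\hat\beta_{K,\alpha}/\sqrt n$. Arguing as in (2) and (3), with the test vector $\hat H_\alpha\Lambda$, we get

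$$\begin{aligned}\frac1n\|X\hat\beta_{K,\alpha}-X\beta\|^2&\le\|f_0-\hat P_\alpha f_0\|^2+\|\hat P_\alpha\xi_0\|^2\\&\le2B+2\|q(A)\xi\|^2+\Lambda^T\Delta_\alpha\Lambda+\|\hat P_\alpha\xi_0\|^2.\end{aligned}$$

Write $\hat P_\alpha\xi_0=\hat H_\alpha u$, and let $r$ be the norm of this vector. Then $\|\hat Hu\|\le r$ and $16\ell\,u^T\Omega u\le u^T\Delta_\alpha u\le r^2$. On $\mathcal A_\delta$, Lemma A.2 gives $\|Eu\|\le r/2$ and $|\langle Eu,\xi\rangle|\le r\sqrt Q/2$. Hence $\|Hu\|\le2r$, and

$$r^2=\langle Hu,P\xi\rangle+\langle Eu,\xi\rangle\le r\big(2\|P\xi\|+\sqrt Q\big).$$

So $r^2\le8\|P\xi\|^2+2Q$, and the loss on $\mathcal A_\delta$ is at most $2B+2\,\xi^TM\xi+\Lambda^T\Delta_\alpha\Lambda$. We conclude as in Section B.3, where the bounds on $\xi^TM\xi$ and $\mathrm{Tr}(M)$ do not use Assumption A.2. $\square$

### C.2. Comparison with the original statement

CGM take $c=16(1+2\sqrt x+2x)$ with $x=\ln(6K/\delta)\ge1$. Then $16\ell\le c\le80x$, so Theorem 4.1 applies. Using $\mathrm{Tr}(\Sigma^{2i})\le\rho^i\,\mathrm{Tr}(\Sigma^i)$, it bounds the loss by

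$$2B+D'\,\frac{\tau^2}{n}\max\Bigg(\mathrm{Cond}(D)\|\Lambda\|^2K\sum_{i=1}^K\rho^i\,\mathrm{Tr}(\Sigma^i),\ \sqrt{\mathrm{Cond}(D)\|\Lambda\|^2\sum_{i=1}^K\mathrm{Tr}(\Sigma^i)^2}\Bigg),$$

where $D'=48\ell+c/\mathrm{Cond}(D)\le128\ln(6K/\delta)$. This is their inequality, which they state with a constant $c'_\delta\,\mathrm{Cond}(R)^4$ (multiplied by $\ln(K+1)^2$ in the revision).

That form of the constant also follows, with $c'_\delta$ independent of $K$. For odd $i$ and $j$, we have $\Theta_{ij}=\Theta_{kk}$ with $k=(i+j)/2$, so $R_{ij}\ge1/\mathrm{Cond}(D)$. Testing $R$ on the indicator vector of the odd indices, and using $\rho_{\min}(R)\le1$, gives

$$\frac{K}{2\,\mathrm{Cond}(D)}\le\rho(R)\le\mathrm{Cond}(R).$$

Since $c\le80K\ln(6/\delta)$, we obtain $D'\le208\ln(6/\delta)\,\mathrm{Cond}(R)$.
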